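\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathrm N}
\newcommand{\M}{\mathcal M}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Minimax Rates for Multiple-Step Ensemble Kalman Filtering with Lipschitz Models and Bandable Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high dimensional Ensemble Kalman Filter (HD-EnKF) computes its Kalman Gain from a regularized ensemble covariance. Wang, Sun and Chen (2025) bounded its multiple-step error by gain errors whose rates they derived for independent members, but the members are dependent after the first analysis. This paper determines the multiple-step rate for banding and tapering, followed by a projection that bounds the eigenvalues. Errors are measured against the infinite-ensemble filter. We assume a Lipschitz model, forecast covariances that are bandable with index $\alpha$, two coordinatewise moment conditions, and weighted innovations with bounded conditional covariance and entrywise bounded conditional mean. With $n$ members, $p$ state variables and $q\le p$ observations, the mean square error per coordinate after a fixed number $h$ of steps is at most of order
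\[
n^{-1}+(q/p)\,(n^{-1}\log n)^{\theta^h},\qquad \theta=2\alpha/(2\alpha+1),
\]
however large $p$ is. If $q\ge 4n$, no method started from the same ensemble has a better rate in the worst case over systems and observation sequences. If the innovations are conditionally unbiased, the exponent $\theta^h$ improves to $\theta$ at every horizon. Matching bounds are also given for imperfect models.
\end{abstract}

\section{Introduction}

The Kalman Filter \citep{kalman} corrects a model forecast by a linear function of the innovation, the difference between the new observation and its forecast. The Ensemble Kalman Filter (EnKF) of \citet{evensen} extends this correction to large nonlinear models by estimating the forecast error covariance from $n$ model runs. In geophysical work $n$ is far below the state dimension $p$, and the sample covariance has to be localized \citep{furrer}. The statistical versions of localization are banding \citep{bickel} and tapering \citep{cai}, whose accuracy for independent samples is well understood.

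An ensemble is not an independent sample, because each analysis moves all members with a gain computed from all of them. For a given dimension and without localization, \citet{legland} and \citet{mandel} handled this dependence by coupling the ensemble with independent copies of its large-$n$ limit. \citet{jorgensen} gave non-asymptotic bounds of this kind for nonlinear models. For linear models, \citet{tong} analyzed a local EnKF under a stability condition on its covariances, and \citet{delmoral} obtained time-uniform bounds for ensembles larger than the dimension. \citet{cheng} obtained time-uniform bounds for a localized square-root filter in weakly coupled linear systems without model noise. \citet{dewiljes} studied the state estimation error of a localized continuous-time filter for short-range nonlinear models with complete observations. \citet{ghattas24} and \citet{ghattas25} compared localized updates with their large-$n$ limits over a single step.

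The closest work is \citet{wang}. They proposed the HD-EnKF and, in their Theorem~3.2, bounded its $h$-step mean square error (MSE) for general Lipschitz models in terms of the errors of the estimated gains. They then inserted the gain errors of independent samples. With $q$ observations and covariances that are bandable with index $\alpha$, this gave, for every fixed $h$, the rates
\begin{equation}\label{eq:old}
\frac1n+\frac qp\Big(\frac{\log p}{n}\Big)^{\frac{\alpha}{\alpha+1}}
\quad\text{and}\quad
\frac1n+\frac qp\Big(n^{-\frac{2\alpha}{2\alpha+1}}+\frac{\log p}{n}\Big)
\end{equation}
for banding and tapering, respectively. The substitution needs an independence that is available only at the first step. The rate of the filter as it is actually run was therefore left open.

This paper finds that rate. We compare the filter with its infinite-ensemble version, and we project the covariance estimate so that its eigenvalues stay in a fixed interval. To the assumptions of \citet{wang} we add a kurtosis condition, which holds for every Gaussian initial law, and a condition that keeps the innovations from concentrating on a few coordinates. Neither the model nor the observation operator has to be spatially local. With $\theta=2\alpha/(2\alpha+1)$, the results are as follows.
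\begin{itemize}
\item[(a)] The $h$-step MSE of the dependent ensemble is at most $C^h\{n^{-1}+(q/p)(n^{-1}\log n)^{\theta^h}\}$. There is no factor $\log p$ and no upper limit on $p$.
\item[(b)] For $4n\le q\le p$ this rate, logarithm included, is minimax over systems and observation sequences. The lower bound applies to every method that knows the initial law only through the initial ensemble. Hence the rates \eqref{eq:old} cannot hold in general for $h\ge2$. If the innovations may concentrate, no method is uniformly consistent after two steps when $q\asymp p$.
\item[(c)] If the innovations are conditionally unbiased, the exponent is $\theta$ for every $h$. For $p\ge n$ this lowers the second term of the banding rate in \eqref{eq:old} by a power of $n$. For jointly sub-Gaussian forecasts it removes $n^{-1}\log p$ from the tapering rate.
\item[(d)] A model error of squared size $q\delta^2$, with $\delta\le1$, contributes $(q/p)\delta^{2\theta^h}$ to the minimax rate.
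\end{itemize}

Section~\ref{sec:review} describes the filter and its oracle. Section~\ref{sec:conv} contains the upper and lower bounds, Section~\ref{sec:imperfect} treats imperfect models, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Supplementary Material at the end.

\section{Review on the Ensemble Kalman Filter and Its Oracle}\label{sec:review}

Consider the state-space model
\begin{equation}\label{eq:model}
x_t=\M_t(x_{t-1})+w_t,\qquad y_t=H_tx_t+\varepsilon_t,\qquad t=1,\dots,h,
\end{equation}
with independent $x_0\sim\pi_0$, $w_t\sim\N_p(0,Q_t)$ and $\varepsilon_t\sim\N_q(0,R_t)$. Throughout, $q\le p$ and $n\ge3$. The EnKF draws independent $x^a_{0,j}\sim\pi_0$, $w_{t,j}\sim\N_p(0,Q_t)$ and $\varepsilon_{t,j}\sim\N_q(0,R_t)$ for $j\le n$. We call these the simulation variables. Each cycle has three steps.
\begin{itemize}
\item[(i)] Forecast: $x^f_{t,j}=\M_t(x^a_{t-1,j})+w_{t,j}$.
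\item[(ii)] From the sample covariance $S_t$ of the forecasts, with divisor $n-1$, form an estimate $\hat\Sigma^f_t$ and the gain $\hat K_t=\hat\Sigma^f_tH_t^\top(H_t\hat\Sigma^f_tH_t^\top+R_t)^{-1}$.
\item[(iii)] Analysis: $x^a_{t,j}=x^f_{t,j}+\hat K_t(y_t+\varepsilon_{t,j}-H_tx^f_{t,j})$.
\end{itemize}
The ensemble averages are denoted by $\hat x^f_t$ and $\hat x^a_t$.

The observations are independent of the simulation variables. They may be generated by \eqref{eq:model} or by another mechanism. They may also be constants, in which case the results are conditional on the data, as in \citet{wang}. Let $\Y_t=\sigma(y_1,\dots,y_t)$, and write $\E_t$ and $\var_t$ for moments given $\Y_{t-1}$.

The \emph{oracle}, or mean-field filter, uses the same simulation variables and population covariances. It starts from $\xi^a_{0,j}=x^a_{0,j}$ and sets
\begin{equation}\label{eq:oracle}
\begin{gathered}
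\xi^f_{t,j}=\M_t(\xi^a_{t-1,j})+w_{t,j},\qquad x^f_t=\E_t\xi^f_{t,j},\qquad \Sigma^f_t=\var_t(\xi^f_{t,j}),\\
J_t=H_t^\top(H_t\Sigma^f_tH_t^\top+R_t)^{-1},\qquad K_t=\Sigma^f_tJ_t,\\
\xi^a_{t,j}=\xi^f_{t,j}+K_t(y_t+\varepsilon_{t,j}-H_t\xi^f_{t,j}),\qquad x^a_t=x^f_t+K_t(y_t-H_tx^f_t).
\end{gathered}
\end{equation}
Given the data, the oracle members are independent and identically distributed (IID). The analysis members have conditional mean $x^a_t$ and covariance
\begin{equation}\label{eq:ana}
\Sigma^a_t=\Sigma^f_t-K_t(H_t\Sigma^f_tH_t^\top+R_t)K_t^\top\preceq\Sigma^f_t .
\end{equation}

For linear Gaussian models, $x^a_t$ is the Kalman Filter analysis. \citet{wang} define their benchmark through the exact conditional forecast moments. It equals $x^a_t$ in the linear Gaussian case, and at $t=1$ for every model. At later steps of a nonlinear model, the EnKF tends to \eqref{eq:oracle} as $n\to\infty$ and in general not to the exact filter \citep{legland}. A bound that vanishes with $n$ must therefore refer to \eqref{eq:oracle}, and we read \eqref{eq:old} in this way. It is also the benchmark that \citet{wang} approximate with a large ensemble in their simulations.

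\section{Convergence of the Ensemble Kalman Filter}\label{sec:conv}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle A,B\rangle=\tr(A^\top B)$, and $\circ$ for the entrywise product. The distance $d(i,l)$ is either $|i-l|$ or the circular distance $\min\{|i-l|,p-|i-l|\}$. A matrix is $k$-banded if its entries vanish for $d(i,l)>k$, and the operator $B_k$ sets those entries to zero. Define
\begin{equation}\label{eq:uv}
z_{t,j}=\xi^f_{t,j}-x^f_t,\qquad u_t=J_t(y_t-H_tx^f_t),\qquad v_{t,j}=J_t(\varepsilon_{t,j}-H_tz_{t,j}).
\end{equation}
Thus $u_t$ is the weighted innovation and $v_{t,j}$ is its perturbation in member $j$. We drop $j$ for a generic member, and $z_t(i)$ is the $i$th coordinate of $z_t$.

Fix constants $\alpha>0$, $\ell_0\ge0$, $\kappa\ge1$ and $0\le\beta\le\kappa$. The following are to hold almost surely for all $t\le h$.

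\begin{assumption}\label{a1}
$\|\M_t(x)-\M_t(x')\|\le\ell_0\|x-x'\|$ for all $x,x'\in\mathbb R^p$.
\end{assumption}
\begin{assumption}\label{a2}
The eigenvalues of $Q_t$ and $R_t$ lie in $[1/\kappa,\kappa]$. The matrix $H_t$ and the covariance of $\pi_0$ have norm at most $\kappa$.
\end{assumption}
\begin{assumption}\label{a3}
The eigenvalues of $\Sigma^f_t=(\sigma_{t,il})$ lie in $[1/\kappa,\kappa]$, and for all integers $k\ge1$,
$\max_i\sum_{l:\,d(i,l)>k}|\sigma_{t,il}|\le\kappa k^{-\alpha}$.
\end{assumption}
\begin{assumption}\label{a4}
For every $i$, (i) $\E_t\exp\{z_t(i)^2/\kappa\}\le\kappa$, and (ii) $\{\E_tv_t(i)^4\}^{1/2}\le\kappa\,\E_tv_t(i)^2$.
\end{assumption}
\begin{assumption}\label{a5}
$\E\|y_t-H_tx^f_t\|^2\le\kappa q$, $\ \|\var_t(u_t)\|\le\kappa$, and $\|\E_tu_t\|_\infty\le\beta$.
\end{assumption}

Assumptions \ref{a1}--\ref{a3} and \ref{a4}(i) are those of \citet{wang} for the bandable and circular bandable classes, with the moment condition placed on centered coordinates. Their rates also use $\|y_t-H_tx_t^f\|^2\asymp q$. Assumption \ref{a4}(ii) and the two conditions on $u_t$ are additional.

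A stronger form of Assumption \ref{a4}(i) is joint sub-Gaussianity:
\begin{equation}\label{eq:G}
\E_t\exp\{(a^\top z_t)^2/\kappa\}\le\kappa\quad\text{for all unit vectors }a .
\end{equation}
We put $\mu=1$ when \eqref{eq:G} is assumed, and $\mu=\log n$ otherwise.

\begin{remark}
Condition \eqref{eq:G} implies Assumption \ref{a4}(ii) with a larger $\kappa$. Indeed, $v_t(i)=a^\top(\varepsilon_t-H_tz_t)$, where $a^\top$ is the $i$th row of $J_t$. Its fourth moment is at most $C\|a\|^4$ and its variance is at least $\|a\|^2/\kappa$. Now let $\pi_0$ be Gaussian. Under Assumptions \ref{a1}--\ref{a3} and given the data, $\xi_t^f$ is a Lipschitz function of a standard normal vector, with a constant depending only on $(h,\ell_0,\kappa)$. Gaussian concentration then gives \eqref{eq:G}, and hence all of Assumption \ref{a4}, after $\kappa$ is enlarged by an amount depending on these constants.
\end{remark}

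\begin{remark}\label{rem:beta}
The number $\beta$ measures the predictable part of the innovation. Suppose the data come from \eqref{eq:model}, and either $h=1$ or the model is linear Gaussian. Then the innovation has conditional mean zero and covariance $H_t\Sigma^f_tH_t^\top+R_t$, so Assumption \ref{a5} holds with $\beta=0$ and a larger $\kappa$. For constant data, $\var_t(u_t)=0$ and $\beta$ bounds the entries of $u_t$. The proofs use only that the mean square of the entries of $\E_tu_t$ is at most $\beta^2$ on each window $\{l:d(i,l)\le k_t\}$, where $k_t$ is the bandwidth.
\end{remark}

We begin with a standard resolvent identity for the gain. Related formulas underlie Lemma~3.1 of \citet{wang} and the bounds of \citet{kwiatkowski}. The point of this form is that the oracle matrix $J_t$ stands on the right.

\begin{lemma}\label{lem:gain}
Under Assumption \ref{a2}, if $0\preceq\hat\Sigma^f_t\preceq2\kappa I$, then $\|I-\hat K_tH_t\|\le1+2\kappa^4$ and $\hat K_t-K_t=(I-\hat K_tH_t)(\hat\Sigma^f_t-\Sigma^f_t)J_t$. Consequently,
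\begin{equation}\label{eq:couple}
x^a_{t,j}-\xi^a_{t,j}=(I-\hat K_tH_t)\big\{x^f_{t,j}-\xi^f_{t,j}+(\hat\Sigma^f_t-\Sigma^f_t)(u_t+v_{t,j})\big\}.
\end{equation}
\end{lemma}

\subsection{Stable estimation of the forecast error covariance matrix}

For an even bandwidth $k$, let $W_k=(w_{il})$ be one of the following weight matrices:
\[
w_{il}=\one\{d(i,l)\le k\},\qquad\text{or}\qquad w_{il}=2(1-|i-l|/k)_+-(1-2|i-l|/k)_+ .
\]
The first gives banding for the linear distance and mid-banding for the circular distance. The second gives tapering and is used with the linear distance. The matrix $W_k\circ S_t$ may be indefinite, and the inverse in the gain may then fail to exist. We therefore use
\begin{equation}\label{eq:est}
\hat\Sigma^f_t=\Pi_{k_t}(W_{k_t}\circ S_t),
\end{equation}
where $\Pi_k$ is the Frobenius projection onto the compact convex set
\[
\mathcal C_k=\{A=A^\top:\ A\text{ is $k$-banded and }0\preceq A\preceq2\kappa I\}.
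\]
The projection leaves the estimator of \citet{wang} unchanged whenever its eigenvalues lie in $[0,2\kappa]$. Eigenvalue constraints on regularized covariance estimators were used by \citet{xue} and \citet{bien}. From now on, HD-EnKF means the filter with \eqref{eq:est}.

The next result is deterministic. It says that perturbing a well-behaved ensemble changes the estimate by no more than a constant times the perturbation, whatever the bandwidth.

\begin{proposition}\label{prop:stable}
Let $X$ and $\tilde X$ be $p\times n$ matrices. Suppose that
\[
W_k\circ(\tilde X\tilde X^\top)=A+Z,\qquad B_{2k}(\tilde X\tilde X^\top)=A'+Z',
\]
where $A\in\mathcal C_k$ and $\|A'\|\le3\kappa$. Then, with $C$ depending only on $\kappa$,
\[
\|\Pi_k\{W_k\circ(XX^\top)\}-A\|_F^2\le C\big(\|X-\tilde X\|_F^2+\|Z\|_F^2+\|Z'\|_F^2\big).
\]
\end{proposition}

We apply it with $X$ and $\tilde X$ the scaled anomalies of the actual and the oracle ensembles. The remainders $Z$ and $Z'$ then involve only the IID oracle members and are negligible. Nothing is required of the dependence among the columns of $X$.

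\subsection{Convergence of the High Dimensional Ensemble Kalman Filter}

Following the coupling method of \citet{legland} and \citet{mandel}, we track
\[
\D^f_t=\frac1n\sum_{j=1}^n\E\|x^f_{t,j}-\xi^f_{t,j}\|^2,\qquad
\D^a_t=\frac1n\sum_{j=1}^n\E\|x^a_{t,j}-\xi^a_{t,j}\|^2 .
\]
Let $\psi_t$ be a constant such that $\|\Sigma^f_t-W_{k_t}\circ\Sigma^f_t\|\le\psi_t$ almost surely. By Assumption \ref{a3} and the row-sum bound, we may take $\psi_t=\kappa(k_t/2)^{-\alpha}$. Theorem \ref{thm:one} is a one-step bound that does not ask for independent forecasts.

\begin{theorem}\label{thm:one}
Suppose Assumptions \ref{a2}--\ref{a5} hold, and let $k_t$ be even with $2\le k_t\le4n^{1/(2\alpha+1)}$. Let the forecasts $x^f_{t,j}$ be arbitrary functions of $y_1,\dots,y_{t-1}$ and the simulation variables. Then the HD-EnKF analysis satisfies
\begin{equation}\label{eq:rec}
\D^a_t\le C\Big\{(1+\beta^2k_t)\Big(\D^f_t+\frac p{n^2}\Big)+q\Big(\frac{\mu k_t}n+\psi_t^2\Big)\Big\},
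\end{equation}
where $C$ depends only on $\alpha$ and $\kappa$.
\end{theorem}

The terms multiplied by $q$ are the usual variance and squared bias. The factor $1+\beta^2k_t$ has no counterpart for independent samples. An error inherited from earlier cycles perturbs about $k_t$ entries in each row of the covariance, and these perturbations can add up against the predictable part of the innovation. The bandwidth should therefore shrink as the inherited error grows. Set
\begin{equation}\label{eq:band}
\theta=\frac{2\alpha}{2\alpha+1},\qquad\rho_0=\frac\mu n,\qquad\rho_t=\rho_{t-1}^{\theta},\qquad k_t=2\big\lceil\rho_{t-1}^{-1/(2\alpha+1)}\big\rceil .
\end{equation}

\begin{theorem}\label{thm:multi}
Suppose Assumptions \ref{a1}--\ref{a5} hold.
\begin{itemize}
\item[(i)] With the bandwidths \eqref{eq:band}, the HD-EnKF satisfies
\begin{align*}
p^{-1}\E\|\hat x^f_h-x^f_h\|^2&\le C^h\big\{n^{-1}+(q/p)(\mu/n)^{\theta^{h-1}}\big\},\\
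p^{-1}\E\|\hat x^a_h-x^a_h\|^2&\le C^h\big\{n^{-1}+(q/p)(\mu/n)^{\theta^{h}}\big\},
\end{align*}
where $C$ depends only on $\alpha$, $\kappa$ and $\ell_0$.
\item[(ii)] Let $k=2\lceil(n/\mu)^{1/(2\alpha+1)}\rceil$ and suppose $\beta^2k\le1$, as is the case when $\beta=0$. With bandwidth $k$ at every step,
\[
p^{-1}\E\|\hat x^a_h-x^a_h\|^2\le C_0\sum_{s=0}^{h-1}(C_0\ell_0^2)^s\,\big\{n^{-1}+(q/p)(\mu/n)^{\theta}\big\},
\]
where $C_0$ depends only on $\alpha$ and $\kappa$.
\end{itemize}
\end{theorem}

No condition such as $\log p=o(n)$ is needed. At $h=1$, and at every $h$ in case (ii), banding attains the exponent $\theta$, which exceeds the exponent $\alpha/(\alpha+1)$ in \eqref{eq:old}. For the covariance of independent samples, \citet{xiao} had shown that banding can match tapering. By Remark \ref{rem:beta}, case (ii) covers all correctly specified linear Gaussian models that satisfy Assumptions \ref{a1}--\ref{a3}. It also covers nonlinear models whose innovation bias is at most $k^{-1/2}$.

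\begin{remark}
The loss in the exponent comes from the polynomial decay of the covariances. If the tails in Assumption \ref{a3} decay exponentially, bandwidths of order $\log n$ give $\psi_t^2\le n^{-1}$. Iterating \eqref{eq:rec} then gives the MSE bound $O\{n^{-1}+(q/p)\mu(\log n)^h/n\}$ for fixed $h$.
\end{remark}

\subsection{Optimality of the multiple-step rate}

We now show that the exponent $\theta^h$ belongs to the problem and not to the algorithm. Call a \emph{method} any function $\hat x$, possibly randomized, of the initial ensemble and of $(\M_t,Q_t,H_t,R_t,y_t)_{t\le h}$. A method may run the model as often as it likes. Define
\[
\mathcal R_h=\inf_{\hat x}\ \sup\ p^{-1}\E\|\hat x-x^a_h\|^2 ,
\]
where the supremum is over all initial laws, models and constant observation sequences that satisfy Assumptions \ref{a1}--\ref{a5}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$, $\ell_0\ge2$, $\beta\ge1/3$ and $4n\le q\le p$, with $c>0$ depending only on $\alpha$.
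\begin{itemize}
\item[(i)] For every $h\ge1$, $\ \mathcal R_h\ge c^h\big\{n^{-1}+(q/p)(n^{-1}\log n)^{\theta^h}\big\}$.
\item[(ii)] If the supremum is restricted to Gaussian $\pi_0$ and to systems satisfying \eqref{eq:G}, the risk is still at least $c^h(q/p)\,n^{-\theta^{h-1}}$.
\item[(iii)] If the condition $\|\E_tu_t\|_\infty\le\beta$ is dropped, the risk at $h=2$ is at least $c\,q/p$.
\end{itemize}
\end{theorem}

Under these conditions, Theorems \ref{thm:multi}(i) and \ref{thm:lower}(i) give, for every fixed $h$,
\[
\mathcal R_h\asymp\frac1n+\frac qp\Big(\frac{\log n}n\Big)^{\{2\alpha/(2\alpha+1)\}^h},
\]
and the HD-EnKF attains this rate. Note that $\theta^2<\alpha/(\alpha+1)<\theta$. So if $p\ge q\ge4n$ are of the same order and polynomial in $n$, neither rate in \eqref{eq:old} holds uniformly for any $h\ge2$, whatever covariance estimator is used. This does not contradict an inequality expressed through the gain errors. It shows that their independent-sample rates cannot be inserted in it.

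\begin{remark}
Let $0<\gamma<1$ and $\alpha=1/\gamma-1$. The covariances used to prove Theorem \ref{thm:lower} also satisfy $\max_i\sum_l|\sigma_{t,il}|^\gamma\le3$. The lower bounds therefore apply to the thresholding class of \citet{wang}, with $\theta=(2-2\gamma)/(2-\gamma)$.
\end{remark}

\section{Imperfect Models}\label{sec:imperfect}

Suppose now that the ensemble is advanced by an approximation $\hat\M_t$, while the oracle still uses $\M_t$. We scale the model error by $q$ so that it can be compared directly with the sampling error.

\begin{assumption}\label{a6}
Each $\hat\M_t$ is $\ell_0$-Lipschitz, and $\E\|\hat\M_t(\xi^a_{t-1})-\M_t(\xi^a_{t-1})\|^2\le q\delta^2$ for a constant $\delta\in[0,1]$.
\end{assumption}

Define $\mathcal R_h(\delta)$ like $\mathcal R_h$, with Assumption \ref{a6} added and with methods given $\hat\M_t$ in place of $\M_t$.

\begin{theorem}\label{thm:imperfect}
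Suppose Assumptions \ref{a1}--\ref{a6} hold.
\begin{itemize}
\item[(i)] With the bandwidths \eqref{eq:band} started from $\rho_0=\max(\delta^2,\mu/n)$, the bounds of Theorem \ref{thm:multi}(i) hold with $\mu/n$ replaced by $\rho_0$.
\item[(ii)] Under the conditions of Theorem \ref{thm:multi}(ii), its bound holds with $(\mu/n)^\theta$ replaced by $\delta^2+(\mu/n)^\theta$.
\item[(iii)] Under the conditions of Theorem \ref{thm:lower}, for every fixed $h$ and uniformly in $\delta$,
\[
\mathcal R_h(\delta)\asymp n^{-1}+(q/p)\big(\delta^2+n^{-1}\log n\big)^{\theta^h}.
\]
\end{itemize}
\end{theorem}

With unbiased innovations, the squared model error enters the MSE bound linearly. In the worst case it enters with the power $\theta^h$, and a larger ensemble does not reduce this term.

\section{Discussion}\label{sec:disc}

Under Assumptions \ref{a1}--\ref{a5}, the projected HD-EnKF approaches its oracle over any fixed horizon, uniformly in the dimension. In the worst case each cycle multiplies the rate exponent by $\theta$, and shrinking bandwidths attain the best possible rate. The loss disappears when the innovations are unbiased.

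Several questions remain. The lower bounds use fixed observation sequences with biased innovations, and we do not know the minimax rate averaged over data from a correctly specified nonlinear model. For Gaussian initial laws the exponent is located only between $\theta^h$ and $\theta^{h-1}$. We give no upper bound for thresholding. The estimator uses $\alpha$, $\kappa$ and $\delta$, and its projection requires a convex program when the eigenvalue constraint is active. Finally, the distance between the oracle and the exact nonlinear filter is not addressed here.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

Unless stated otherwise, $C$ depends only on $\alpha$ and $\kappa$ and may change from line to line.

\section{Proofs of Lemma \ref{lem:gain} and Proposition \ref{prop:stable}}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
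We omit the indices $t$ and $f$ on matrices. Since $H\hat\Sigma H^\top+R\succeq I/\kappa$, we have $\|\hat KH\|\le2\kappa^4$. From $\hat K(H\hat\Sigma H^\top+R)=\hat\Sigma H^\top$ we get
\[
(\hat K-K)(H\Sigma H^\top+R)=\hat\Sigma H^\top-\hat KH(\hat\Sigma-\Sigma)H^\top-\Sigma H^\top=(I-\hat KH)(\hat\Sigma-\Sigma)H^\top ,
\]
which is the identity. Subtracting the two analysis steps gives
\[
x^a_j-\xi^a_j=(I-\hat KH)(x^f_j-\xi^f_j)+(\hat K-K)(y+\varepsilon_j-H\xi^f_j).
\]
Since $J(y+\varepsilon_j-H\xi^f_j)=u+v_j$, this is \eqref{eq:couple}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Put $D=X-\tilde X$, $\Gamma=\Pi_k\{W_k\circ(XX^\top)\}-A$ and $\Gamma_1=W_k\circ\Gamma$. As a difference of two elements of $\mathcal C_k$, the matrix $\Gamma$ is $k$-banded and $\|\Gamma\|\le2\kappa$. We claim that
\[
\|\Gamma_1\|_F\le\|\Gamma\|_F,\qquad\|\Gamma_1\|\le6\kappa .
\]
The first inequality holds because $0\le w_{il}\le1$. For banding and mid-banding, $\Gamma_1=\Gamma$. For tapering, note that for an integer $m$ the matrix $((1-|i-l|/m)_+)$ is the Gram matrix of normalized indicators of intervals of length $m$. It is thus positive semidefinite with unit diagonal, and by Schur's inequality entrywise multiplication by it does not increase the spectral norm. Hence $\|\Gamma_1\|\le3\|\Gamma\|$.

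The variational inequality for a projection onto a convex set gives
\[
\|\Gamma\|_F^2\le\langle W_k\circ(XX^\top)-A,\Gamma\rangle=\langle Z,\Gamma\rangle+2\langle D,\Gamma_1\tilde X\rangle+\langle D,\Gamma_1D\rangle .
\]
The matrix $\Gamma_1^2$ is positive semidefinite and $2k$-banded. Therefore
\[
\|\Gamma_1\tilde X\|_F^2=\langle\Gamma_1^2,A'+Z'\rangle\le3\kappa\|\Gamma\|_F^2+6\kappa\|\Gamma\|_F\|Z'\|_F\le3\kappa(\|\Gamma\|_F+\|Z'\|_F)^2 .
\]
It follows that
\[
\|\Gamma\|_F^2\le\|Z\|_F\|\Gamma\|_F+2\sqrt{3\kappa}\,\|D\|_F(\|\Gamma\|_F+\|Z'\|_F)+6\kappa\|D\|_F^2 ,
\]
and Young's inequality completes the proof.
\end{proof}

\section{A Lemma for Independent Samples}

We use the following inequality of \citet[Theorem A.1]{chen}. Let $Y_j$ be independent, symmetrically distributed, self-adjoint random matrices of dimension $m\ge3$. For $r\ge2$ and $s\ge\max(r,2\log m)$,
\begin{equation}\label{eq:cgt}
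\Big(\E\Big\|\sum_jY_j\Big\|^r\Big)^{1/r}\le\sqrt{es}\,\Big\|\sum_j\E Y_j^2\Big\|^{1/2}+2es\Big(\E\max_j\|Y_j\|^r\Big)^{1/r}.
\end{equation}
The variance computation below follows their treatment of masked covariances. The reduction to blocks is in the spirit of \citet{cai}.

\begin{lemma}\label{lem:iid}
Let $\tilde S$ be the sample covariance of IID vectors $\xi_1,\dots,\xi_n$ with covariance $\Sigma$. Suppose $\|\Sigma\|\le\kappa$ and the centered vectors satisfy Assumption \ref{a4}(i). Let $1\le k\le4n^{1/(2\alpha+1)}$, let $U$ be symmetric and $2k$-banded with entries in $[0,1]$, and put $\Delta=U\circ(\tilde S-\Sigma)$. Then:
\begin{itemize}
\item[(a)] $\|\E\Delta^2\|\le C\mu k/n$.
\item[(b)] $\Delta=P+Z$, where $P$ is symmetric and is obtained by setting some entries of $\Delta$ to zero, $\|P\|\le1/(2\kappa)$, and $\E\|Z\|_F^2\le Cp/n^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n_0=\lfloor n/2\rfloor$, $\zeta_j=(\xi_{2j-1}-\xi_{2j})/\sqrt2$ and $Y_j=U\circ(\zeta_j\zeta_j^\top)$. The matrix $\tilde S$ is the average of $n_0^{-1}\sum_{j\le n_0}\zeta_j\zeta_j^\top$ over all orderings of the sample, a device of \citet{hoeffding}. By Jensen's inequality, for every convex $\phi$,
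\begin{equation}\label{eq:jensen}
\E\phi(\Delta)\le\E\phi\Big(n_0^{-1}\sum_{j\le n_0}(Y_j-\E Y_j)\Big).
\end{equation}
The $\zeta_j$ are IID with mean zero and covariance $\Sigma$, and $\E\exp\{\zeta(i)^2/\kappa\}\le\kappa^2$.

(a) We first show that if $a$ is supported on a set $\mathcal I$ of at most $4k+1\le17n$ indices, then
\begin{equation}\label{eq:mixed}
\E\{\zeta(i)^2(a^\top\zeta)^2\}\le C\mu\|a\|^2 .
\end{equation}
Under \eqref{eq:G} this follows from the Cauchy--Schwarz inequality. In general, split according to whether $\zeta(i)^2>2\kappa\log n$, an event of probability at most $\kappa^2/n^2$. The left side is at most
\[
2\kappa^2\|a\|^2\log n+\|a\|^2\sum_{l\in\mathcal I}\{\E\zeta(i)^4\zeta(l)^4\}^{1/2}\frac\kappa n\le C\|a\|^2\log n .
\]
For any unit vector $a$, \eqref{eq:mixed} now gives
\begin{equation}\label{eq:Yvar}
\E\|Y_1a\|^2=\sum_i\E\Big\{\zeta(i)^2\Big(\sum_lU_{il}a_l\zeta(l)\Big)^2\Big\}\le C\mu\sum_{i,l}U_{il}^2a_l^2\le C\mu k .
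\end{equation}
Taking $\phi(\Delta)=\|\Delta a\|^2$ in \eqref{eq:jensen} proves (a).

(b) Let $\mathcal I$ contain at most $8k\le32n$ indices, and let the subscript $\mathcal I$ denote the principal submatrix. Applying \eqref{eq:Yvar} with $U$ restricted to $\mathcal I\times\mathcal I$ gives $\|\E(Y_{j,\mathcal I})^2\|\le Ck\log n$. Also $\|Y_{j,\mathcal I}\|\le\|Y_{j,\mathcal I}\|_F\le8k\max_{i\in\mathcal I}\zeta_j(i)^2$. By the exponential moment bound and a union bound, $(\E\max_j\|Y_{j,\mathcal I}\|^r)^{1/r}\le Ck\log n$ for $r=6/\theta$. We use \eqref{eq:jensen}, symmetrize with independent signs, and apply \eqref{eq:cgt}, padding with zeros if $|\mathcal I|<3$. Since $k/n\le4n^{-\theta}$, this yields
\[
(\E\|\Delta_{\mathcal I}\|^r)^{1/r}\le C\Big\{\Big(\frac{k\log^2n}{n}\Big)^{1/2}+\frac{k\log^2n}{n}\Big\}\le Cn^{-\theta/3}.
\]
Thus $\E\|\Delta_{\mathcal I}\|^r\le Cn^{-2}$.

Partition $\{1,\dots,p\}$ into consecutive intervals $\mathcal I_g$ with lengths between $2k$ and $4k$, using a single interval if $p<4k$. A block $\Delta_{gg'}$ can be nonzero only if the two intervals are equal or adjacent, cyclically in the circular case. So each block row and each block column has at most three such blocks. Let $P$ keep the blocks of norm at most $1/(6\kappa)$, and let $Z$ keep the others. Then $P$ is symmetric and $\|P\|\le1/(2\kappa)$. Summing over equal or adjacent pairs, and using $\|\Delta_{gg'}\|\le\|\Delta_{\mathcal I_g\cup\mathcal I_{g'}}\|$,
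\[
\E\|Z\|_F^2\le\sum_{g,g'}|\mathcal I_g|\,(6\kappa)^{r-2}\,\E\|\Delta_{gg'}\|^r\le Cp/n^2 .\qedhere
\]
\end{proof}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:one}]
We omit $t$ and $f$ on matrices and write $W=W_k$. Put
\[
V=\var_t(v_j)=H^\top(H\Sigma H^\top+R)^{-1}H,\qquad b=\E_tu,\qquad T=\E_t(uu^\top)+V .
\]
The matrix $V$ has rank at most $q$ and norm at most $\kappa^3$, and $\|J\|\le\kappa^2$. By Assumption \ref{a5},
\begin{equation}\label{eq:T}
\|T-bb^\top\|\le C,\qquad\E\tr T\le Cq,\qquad\E\|u+v_j\|^2\le Cq .
\end{equation}
By Lemma \ref{lem:gain},
\begin{equation}\label{eq:start}
\D^a_t\le C\D^f_t+\frac Cn\sum_j\E\|(\hat\Sigma-\Sigma)(u+v_j)\|^2 .
\end{equation}
If $\psi>1/(2\kappa)$, then $\|\hat\Sigma-\Sigma\|\le2\kappa\le4\kappa^2\psi$, and \eqref{eq:rec} follows from \eqref{eq:T}. So assume $\psi\le1/(2\kappa)$, and put $G=\hat\Sigma-W\circ\Sigma$. The bias $W\circ\Sigma-\Sigma$ contributes at most $Cq\psi^2$ to \eqref{eq:start}. It remains to bound $n^{-1}\sum_j\E\|G(u+v_j)\|^2$.

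\emph{Step 1: comparison with the oracle ensemble.} Let $X$ and $\tilde X$ have as columns the actual and the oracle forecasts, centered at their own averages and divided by $\sqrt{n-1}$. Then $S=XX^\top$, and $\tilde S=\tilde X\tilde X^\top$ is the oracle sample covariance. Centering does not increase a sum of squares, so $\E\|X-\tilde X\|_F^2\le2\D^f_t$.

Apply Lemma \ref{lem:iid} given $\Y_{t-1}$, once with $U=W$ and once with $U_{il}=\one\{d(i,l)\le2k\}$. This gives
\[
\Delta:=W\circ(\tilde S-\Sigma)=P+Z,\qquad B_{2k}(\tilde S-\Sigma)=P'+Z' .
\]
The matrix $A=W\circ\Sigma+P$ is $k$-banded and $\|A-\Sigma\|\le1/\kappa$, so $A\in\mathcal C_k$. The matrix $A'=B_{2k}(\Sigma)+P'$ has norm at most $3\kappa$ by Assumption \ref{a3}. By Proposition \ref{prop:stable}, $\Gamma=\hat\Sigma-A$ satisfies
\begin{equation}\label{eq:Gamma}
\E\|\Gamma\|_F^2+\E\|Z\|_F^2\le C(\D^f_t+p/n^2).
\end{equation}
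Moreover, $G=\Gamma+P=(\Gamma-Z)+\Delta$. All these matrices are symmetric and $k$-banded, and $\|G\|\le3\kappa$.

\emph{Step 2: reduction to two terms.} Let $F=B_{2k}(n^{-1}\sum_jv_jv_j^\top-V)$. Since $G^2$ is $2k$-banded, $n^{-1}\sum_j\|Gv_j\|^2=\langle G^2,V+F\rangle$. The matrix $G$ is a function of $y_1,\dots,y_{t-1}$ and the simulation variables, while $u$ is a function of the observations alone. They are therefore independent given $\Y_{t-1}$, and $\E\|Gu\|^2=\E\langle G^2,\E_t(uu^\top)\rangle$. Hence
\begin{equation}\label{eq:two}
\frac1n\sum_j\E\|G(u+v_j)\|^2\le2\E\langle G^2,T\rangle+2\E\langle G^2,F\rangle .
\end{equation}

\emph{Step 3: the first term.} As $\langle G^2,T\rangle=\|GT^{1/2}\|_F^2$, we have
\[
\langle G^2,T\rangle\le2\langle(\Gamma-Z)^2,T\rangle+2\langle\Delta^2,T\rangle .
\]
Each row of $\Gamma-Z$ has at most $2k+1$ nonzero entries, so $\|(\Gamma-Z)b\|^2\le(2k+1)\beta^2\|\Gamma-Z\|_F^2$. The matrix $T$ is $\Y_{t-1}$-measurable, so $\E_t\langle\Delta^2,T\rangle\le\|\E_t\Delta^2\|\tr T$. By \eqref{eq:T}, \eqref{eq:Gamma} and Lemma \ref{lem:iid}(a),
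\[
\E\langle G^2,T\rangle\le C(1+\beta^2k)(\D^f_t+p/n^2)+Cq\mu k/n .
\]

\emph{Step 4: the second term.} Let $\nu_i=\{\E_tv(i)^4\}^{1/2}$. Assumption \ref{a4}(ii) gives $\nu_i\le\kappa V_{ii}$, so $\nu_i\le C$ and $\sum_i\nu_i\le Cq$. Write $F_{\cdot i}$ for the $i$th column of $F$. The $v_j$ are conditionally IID with mean zero, so
\[
\E_t\|F_{\cdot i}\|^2\le\frac{\nu_i}{n}\sum_{l:\,d(i,l)\le2k}\nu_l .
\]
Summing over $i$, directly and then by the Cauchy--Schwarz inequality, we get
\[
\E_t\|F\|_F^2\le Cq\frac kn,\qquad
\sum_i(\E_t\|F_{\cdot i}\|^2)^{1/2}\le\Big(\frac{4k+1}n\Big)^{1/2}\sum_i\nu_i\le Cq\Big(\frac kn\Big)^{1/2}.
\]
Since $\|P_{\cdot i}\|\le\|\Delta_{\cdot i}\|$,
\[
|\langle G^2,F\rangle|\le\|G\|\sum_i\|G_{\cdot i}\|\|F_{\cdot i}\|\le3\kappa\Big(\|\Gamma\|_F\|F\|_F+\sum_i\|\Delta_{\cdot i}\|\|F_{\cdot i}\|\Big).
\]
Lemma \ref{lem:iid}(a) gives $\E_t\|\Delta_{\cdot i}\|^2\le C\mu k/n$. The conditional Cauchy--Schwarz inequality then yields
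\[
\E|\langle G^2,F\rangle|\le C\big(\E\|\Gamma\|_F^2+q\mu k/n\big).
\]
Together with \eqref{eq:start}--\eqref{eq:two} and Step 3, this proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi} and of Theorem \ref{thm:imperfect}(i), (ii)]
The perfect model is the case $\delta=0$. The coupling and the Lipschitz condition give
\[
\D^a_0=0,\qquad\D^f_t\le2\ell_0^2\D^a_{t-1}+2q\delta^2 .
\]
Given the data, the oracle members are IID with covariance at most $\kappa I$, by Assumption \ref{a3} and \eqref{eq:ana}. Hence
\begin{equation}\label{eq:mean}
\E\|\hat x^f_t-x^f_t\|^2\le2\D^f_t+2\kappa p/n,\qquad\E\|\hat x^a_t-x^a_t\|^2\le2\D^a_t+2\kappa p/n .
\end{equation}

(i) Here $C$ may also depend on $\ell_0$. We have $1/n\le\rho_0\le\rho_1\le\dots\le1$ and $\rho_{t-1}^{-1/(2\alpha+1)}=\rho_t/\rho_{t-1}$. Thus
\[
k_t\le4\rho_t/\rho_{t-1}\le4n^{1/(2\alpha+1)},\qquad\psi_t^2\le\kappa^2\rho_t,\qquad\max(\delta^2,\mu/n)\le\rho_{t-1}.
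\]
Dividing \eqref{eq:rec} by $\rho_t$ gives
\[
\frac{\D^a_t}{\rho_t}\le C\Big(\frac{\D^a_{t-1}}{\rho_{t-1}}+q+\frac pn\Big).
\]
By induction, $\D^a_t\le C^t(q\rho_t+p/n)$. It follows that $\D^f_t\le C^t(q\rho_{t-1}+p/n)$. Since $\rho_t=\rho_0^{\theta^t}$, the claims follow from \eqref{eq:mean}.

(ii) Now $1+\beta^2k\le2$ and $\mu k/n+\psi_t^2\le C(\mu/n)^\theta$. So \eqref{eq:rec} gives
\[
\D^a_t\le C\big\{\ell_0^2\D^a_{t-1}+q\delta^2+q(\mu/n)^\theta+p/n^2\big\}.
\]
Iterate this inequality and use \eqref{eq:mean}.
\end{proof}

\section{Proofs of the Lower Bounds}

We construct a system in which each forecast turns a small mean into a small cross-covariance, and each analysis turns that cross-covariance into a larger mean. The unknown signs of the means are then treated by Assouad's method, which \citet{cai} used for bandable covariances.

\subsection{The construction}

Put
\[
c_0=\min\big\{4^{-\alpha}/2,\ \{24(2\alpha+1)\}^{-1/2}\big\},\qquad\omega^2=(1-e^{-2})/2 .
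\]
For a standard normal $g$ we have $\E\sin^2g=\omega^2$ and $\E(g\sin g)=e^{-1/2}$. Note that $2/5<\omega^2<1/2$.

In this section $\rho_1\in(0,1]$ is a parameter. For $t\ge2$, let $\rho_t=\rho_{t-1}^\theta$, and let $L_t$ be the largest power of two not exceeding $\rho_{t-1}^{-1/(2\alpha+1)}$. Then $L_t$ is nonincreasing and
\begin{equation}\label{eq:L}
\rho_t/2\le L_t\rho_{t-1}\le\rho_t\le L_t^{-2\alpha}.
\end{equation}
Let $L_1$ be a power of two with $L_2\le L_1\le n$ and $\rho_1\le L_1^{-2\alpha}$. Let $m$ be the largest multiple of $L_1$ not exceeding $q/4$, so that $m\ge q/8$.

The first $4m$ coordinates form $m$ consecutive sites with four coordinates each. They define four channels $x^{(1)},\dots,x^{(4)}\in\mathbb R^m$. At level $t$, the sites are split into consecutive blocks $B$ of length $L_t$. These partitions are nested. On a block $B$, write $\iota=|B|^{-1/2}\one$.

Take $Q_t=I_p$ and $R_t=I_q$. The first $m$ rows of $H_t$ select channel 2, and its other rows are zero. The first $m$ entries of $y_t$ equal one, and the others are zero.

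\emph{Initial law.} Give each level-1 block a sign $\tau_B\in\{-1,1\}$, and put $r=c_0\sqrt{\rho_1}\le1/2$. Let the pairs $(\eta_B,\eta_B')$ be independent, each with the same law as its negative, with unit variances and correlation $\tau_Br$. We require $\E\exp\{\eta_B^2/(4L_1)\}\le4$, and the same for $\eta'_B$. Under $\pi_0$,
\[
x^{(1)}_B=\iota\eta_B+(I-\iota\iota^\top)N_B,\qquad x^{(2)}_B=\iota\eta'_B+(I-\iota\iota^\top)N'_B ,
\]
where $N_B$, $N'_B$ and all other coordinates are standard normal, independent of each other and of the pairs.

\emph{Models.} Every $\M_t(x)$ vanishes outside channels 1 and 2. At the first step, $\M_1(x)^{(1)}=\omega x^{(1)}$ and $\M_1(x)^{(2)}=x^{(2)}$. For $t\ge2$ and a level-$t$ block $B$, put $s=\iota^\top x^{(1)}_B$, $g=\iota^\top x^{(3)}_B$ and $g'=\iota^\top x^{(4)}_B$. Define
\[
\M_t(x)^{(1)}_B=\iota\,(\sin s\,\sin g+\cos s\,\sin g')+\omega(I-\iota\iota^\top)x^{(4)}_B,\qquad\M_t(x)^{(2)}_B=x^{(3)}_B .
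\]
Only $\pi_0$ depends on the signs.

\begin{lemma}\label{lem:system}
This system satisfies Assumptions \ref{a1}--\ref{a5} with $\ell_0=2$, $\beta=1/3$ and an absolute constant $\kappa=\kappa_0$. It satisfies \eqref{eq:G} if the pairs are Gaussian. On each level-1 block $B$, every channel-1 coordinate of $\tau_Bx^a_h$ is at least $a_h:=c_0\,43^{-h}\sqrt{\rho_h}$.
\end{lemma}

\begin{proof}
\emph{Structure of the oracle.} We show by induction that $\xi^f_t$ has the following properties.
\begin{itemize}
\item[(P1)] It has the same law as $-\xi^f_t$. Its coordinates outside channels 1 and 2 are IID standard normal and are independent of those two channels.
\item[(P2)] Channels 1 and 2 have covariances $(1+\omega^2)I$ and $2I$. Their cross-covariance is block diagonal over the level-$t$ blocks, with blocks $\lambda_{t,B}\,\iota\iota^\top$.
\end{itemize}
For $t=1$ these hold with $\lambda_{1,B}=\omega\tau_Br$. Suppose they hold at time $t$. Then $x^f_t=0$ and $J_t=H_t^\top/3$. The analysis leaves channels 3 and 4 unchanged, and they remain independent of channel 1. On a level-$t$ block $B$,
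\begin{equation}\label{eq:amean}
(x^a_t)^{(1)}_B=\tfrac13\lambda_{t,B}\,\iota\iota^\top y_{t,B}=\tfrac13\lambda_{t,B}\one .
\end{equation}
The vector $\xi^a_t-x^a_t$ is linear in $(\xi^f_t,\varepsilon_t)$, so its law is symmetric.

Now condition on channel 1 of $\xi^a_t$. The map $\M_{t+1}$ ignores channel 2 and is odd in channels 3 and 4, which gives (P1) at time $t+1$. Its outputs on different blocks are conditionally independent with mean zero. The variable $\sin s\sin g+\cos s\sin g'$ has conditional variance $\omega^2$ and is independent of $(I-\iota\iota^\top)x^{(4)}$ on its block. Its covariance with $x^{(3)}$ on that block is $e^{-1/2}(\E\sin s)\iota$. This gives (P2), with $\lambda_{t+1,B'}=e^{-1/2}\E\sin s$ on a level-$(t+1)$ block $B'$.

\emph{Growth of the coefficients.} Let $B'\subset B$. By \eqref{eq:amean}, $\E s=\sqrt{L_{t+1}}\,\lambda_{t,B}/3$. By \eqref{eq:ana}, $\var(s)\le1+\omega^2<3/2$. Since $s-\E s$ is symmetric and $\cos x\ge1-x^2/2$,
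\begin{equation}\label{eq:lambda}
\lambda_{t+1,B'}=e^{-1/2}\sin(\E s)\,\E\cos(s-\E s),\qquad\tfrac14\le\E\cos(s-\E s)\le1 .
\end{equation}
Suppose $|\lambda_{t,B}|\le c_0\sqrt{\rho_t}$. Then $|\E s|\le1$ by \eqref{eq:L}. As $e^{-1/2}\sin(1)/12>1/30$, the coefficient $\lambda_{t+1,B'}$ has the sign of $\lambda_{t,B}$ and
\[
\tfrac1{30}\sqrt{L_{t+1}}\,|\lambda_{t,B}|\le|\lambda_{t+1,B'}|\le\sqrt{L_{t+1}}\,|\lambda_{t,B}| .
\]
By \eqref{eq:L} and $30\sqrt2<43$, induction gives
\begin{equation}\label{eq:size}
\omega c_0\,43^{1-t}\sqrt{\rho_t}\le|\lambda_{t,B}|\le c_0\sqrt{\rho_t}\le\tfrac12(4L_t)^{-\alpha},
\end{equation}
and the sign is that of the level-1 block containing $B$. With \eqref{eq:amean}, this proves the claim on $x^a_h$.

\emph{The assumptions.} The gradient of $\sin s\sin g+\cos s\sin g'$ in $(s,g,g')$ has squared norm at most 3, so every $\M_t$ is 2-Lipschitz. Assumption \ref{a2} is immediate. By (P2) and \eqref{eq:size}, the eigenvalues of $\Sigma^f_t$ lie in $[1/2,3]$. Each row has at most $L_t$ nonzero off-diagonal entries. They have modulus $|\lambda_{t,B}|/L_t$ and lie within distance $4L_t$ of the diagonal. So \eqref{eq:size} gives Assumption \ref{a3} for either distance. It also gives $\sum_l|\sigma_{t,il}|^\gamma\le2+L_t^{1-\gamma-\alpha\gamma}=3$ when $\alpha=1/\gamma-1$.

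For $t\ge2$, given channel 1 of $\xi^a_{t-1}$, the forecast is a centered 3-Lipschitz function of a standard normal vector. Gaussian concentration gives \eqref{eq:G} with an absolute constant. For $t=1$, \eqref{eq:G} holds if the pairs are Gaussian. In general, each coordinate at $t=1$ is a centered normal variable of variance at most 2, plus at most one of $\omega\eta_B/\sqrt{L_1}$ and $\eta_B'/\sqrt{L_1}$. This gives Assumption \ref{a4}(i). The vector $v_t=H_t^\top(\varepsilon_t-H_tz_t)/3$ vanishes outside channel 2. On channel 2 its coordinates have variance $1/3$ and bounded fourth moments, which gives Assumption \ref{a4}(ii). Finally, $\|y_t-H_tx^f_t\|^2=m\le q$, and $u_t=H_t^\top y_t/3$ is constant with entries at most $1/3$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:imperfect}(iii)}

\emph{A testing bound.} Let $\mathrm{KL}$ be the Kullback--Leibler divergence between the laws of one pair under the two signs, and suppose $n\,\mathrm{KL}\le1/2$. Draw the signs independently and uniformly. Given a method $\hat x$, let $\hat\tau_B$ be the sign of its average over channel 1 of the level-1 block $B$. Changing $\tau_B$ alone changes the law of the initial ensemble by at most $1/2$ in total variation, by Pinsker's inequality. So $\hat\tau_B\ne\tau_B$ with probability at least $1/4$. On that event the squared error on $B$ is at least $L_1a_h^2$, by Lemma \ref{lem:system}. Summing over the $m/L_1$ blocks,
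\begin{equation}\label{eq:assouad}
\max_\tau\E\|\hat x-x^a_h\|^2\ge ma_h^2/4\ge(c_0^2/32)\,43^{-2h}\,q\rho_h .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $\rho_0=n^{-1}\log n$, and define $\rho_1$ and $L_1$ by the rule used for $t\ge2$. Then \eqref{eq:L} also holds at $t=1$, and $L_2\le L_1\le n$. Put $\varpi=1/\{L_1\log(eL_1)\}$. Let $(\eta_B,\eta_B')=(0,0)$ with probability $1-\varpi$. For $\chi,\chi'\in\{-1,1\}$, let it equal $\varpi^{-1/2}(\chi,\chi')$ with probability $\varpi(1+\tau_Br\chi\chi')/4$. This law is symmetric, with unit variances and correlation $\tau_Br$. Moreover, $\E\exp(\eta_B^2/L_1)\le1+\varpi eL_1\le4$. Since $r\le1/2$,
\[
\mathrm{KL}=\varpi r\log\frac{1+r}{1-r}\le3\varpi r^2 .
\]
By \eqref{eq:L}, $r^2\le2c_0^2L_1\rho_0$. Also $\log(eL_1)\ge\log(1/\rho_0)/(2\alpha+1)\ge(\log n)/(4\alpha+2)$. Hence $n\,\mathrm{KL}\le12(2\alpha+1)c_0^2\le1/2$, and \eqref{eq:assouad} gives $\mathcal R_h\ge c^h(q/p)\rho_0^{\theta^h}$.

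For the term $n^{-1}$, take $H_t=0$, $y_t=0$, $R_t=I$, $\M_t(x)=x/2$, $Q_t=3I/4$ and $\pi_0=\N_p(x_*,I)$ with unknown $x_*\in\mathbb R^p$. Then $\Sigma^f_t=I$, all assumptions hold, and $x^a_h=2^{-h}x_*$. The minimax risk for a normal mean is $p/n$, so $\mathcal R_h\ge4^{-h}/n$. Averaging the two bounds proves (i).

(ii) Take $\rho_1=1/n$, $L_1=L_2$ and Gaussian pairs. Then $L_1\le n$ and $\rho_1\le\rho_2\le L_1^{-2\alpha}$. Here $\mathrm{KL}=2r^2/(1-r^2)\le3c_0^2/n$, so \eqref{eq:assouad} applies with $\rho_h=n^{-\theta^{h-1}}$.

(iii) Use the same models with $m=L_1=L_2=1$ and a Gaussian pair with $r=c_0/\sqrt n$. Set the first entries of $y_1$ and $y_2$ to $\sqrt n$ and $\sqrt q$, and all other entries to zero. Properties (P1) and (P2), the first equality in \eqref{eq:amean}, and \eqref{eq:lambda} do not depend on the observed values. Now $\E s=\lambda_1\sqrt n/3=\tau\omega c_0/3$, so $\omega c_0/30\le\tau\lambda_2\le c_0$. We have $\|y_t-H_tx^f_t\|^2\le q$. All assumptions other than the bound on $\|\E_tu_t\|_\infty$ are verified as before. The channel-1 coordinate of $x^a_2$ is $\lambda_2\sqrt q/3$. Since $n\,\mathrm{KL}\le1/2$, any method gets its sign wrong with probability at least $1/4$. So the risk is at least $(\omega c_0/90)^2q/(4p)$.
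\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imperfect}(iii)]
The upper bound is part (i) with $\mu=\log n$. Since $\mathcal R_h(\delta)\ge\mathcal R_h$, it remains to show that $\mathcal R_h(\delta)\ge c^h(q/p)\delta^{2\theta^h}$ when $\delta^2\ge n^{-1}\log n$.

Let $\rho_0=\delta^2$, and define $\rho_1$ and $L_1$ by the rule used for $t\ge2$. Take $\pi_0=\N_p(0,I)$, and let $\hat\M_t$ be the models of the construction. On each level-1 block, put $\eta=\iota^\top x^{(1)}_B$ and $\eta'=\iota^\top x^{(2)}_B$. Let $\Phi_\pm$ be the linear map that replaces each $\eta$ by $\sqrt{1-r^2}\,\eta\pm r\eta'$ and leaves the orthogonal components unchanged. Its norm is at most $2$. Consider the two true models with $\M_1(x)=\hat\M_1(\Phi_\pm x)$ and $\M_t=\hat\M_t$ for $t\ge2$. By \eqref{eq:L},
\[
\E\|\hat\M_1(\xi^a_0)-\M_1(\xi^a_0)\|^2\le2\omega^2r^2m/L_1\le2c_0^2m\delta^2\le q\delta^2 ,
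\]
so Assumption \ref{a6} holds.

The law of $\Phi_\pm\xi^a_0$ is the initial law of the construction with Gaussian pairs and all signs equal to $\pm1$. Lemma \ref{lem:system} therefore applies to both oracles, and their analysis states differ by at least $2a_h$ in $m$ coordinates. The input of a method has the same law in the two cases. In one of them its squared error thus has mean at least $ma_h^2\ge c^hq\,\delta^{2\theta^h}$.
\end{proof}

\end{document}
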